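\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{The Sharp Bias--Variance Frontier of Logarithmic Rewards\\
in Answer-Level Fine-Tuning}
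\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\clearpage

\begin{abstract}
The KL version of the Distributional Alignment Game requires an estimate of
$\log p$ from a group of $K$ samples. Mohri, Schneider and Zhong showed that the
smallest worst-case gradient bias is $\Theta(1/K^2)$, and proposed a convex
program that traces the trade-off with the second moment numerically. We
determine this trade-off. Under a second-moment budget $V$, the optimal bias has
order $e^{-\sqrt V}+1/(K\log(2+V))+1/K^2$ for all $K$ and $V$, and we identify it
up to a factor $1+o(1)$ whenever $K$ and $V$ tend to infinity, at any relative
speed. The unconstrained optimum is asymptotic to $\mu_\infty/K^2$, where
$\mu_\infty\in(0.307,0.5]$ is the value of an extremal problem for entire
functions. Bias $b/K^2$ with $b>\mu_\infty$ costs a second moment exponential in
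$K$, and we find the exact exponent. A closed-form estimator comes asymptotically
within a factor $1.63$ of the optimal bias for all $V\ge2\log^2K$. Finally, we
determine the trade-off up to constants when only the expected group size is
bounded by $K$. The second moment needed for bias $1/K^2$ then drops to
$\Theta(K)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Answer-Level Fine-Tuning (ALFT) trains a language model through the distribution
of its final answers. \citet{MSW26} cast it as a \emph{Distributional Alignment
Game} between a policy and a target distribution. In the KL-regularized game, an
answer of target probability $p$ earns a reward proportional to $\log p$.
Group-based methods such as GRPO \citep{Shao24} do not know $p$. They see only how
often the answer occurs among $K$ samples, and no function of this count is
unbiased for $\log p$.

\citet{MSZ26} quantified this obstruction. Their Theorem~5 states that the best
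worst-case bias, weighted by $p$ as in a policy gradient, is $\Theta(1/K^2)$. To
control noise as well, they introduced a convex program, the AQP, which minimizes
the second moment subject to a bound on the bias. They did not determine its
value. Since the second moment enters their convergence bound, that value decides
whether the $1/K^2$ rate can be used.

What is the least bias $\cE(K,V)$ of an estimator whose second moment is at most
$V$? We answer this question for every $V$. The theorem of \citet{MSZ26} gives the
order of magnitude at the endpoint $V=\infty$. Our results are the following.

\begin{itemize}
\item \textbf{The Whole Frontier, with Sharp Constants
(Theorem~\ref{th:main}).} As $\min(K,V)\to\infty$,
\[
\cE(K,V)=(1+o(1))\,\frac{\mu(\sqrt V-2\log n)}{n^2},
\]
where $n=n(K,V)\le K$ is an explicit effective degree and $\mu$ is a universal
function that decreases to a constant $\mu_\infty\in(0.307,0.5]$. In particular,
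bias $K^{-1-\gamma}$ with $0<\gamma<1$ costs second moment
$\exp((\mu_\infty+o(1))K^\gamma)$, and bias $O(1/K^2)$ costs $e^{\Omega(K)}$.

\item \textbf{Explicit Bounds at Every Group Size
(Corollary~\ref{cor:explicit} and Theorem~\ref{th:finite}).} A closed-form
estimator has bias at most $1/(2(K+1)^2)$, and no estimator has bias below
$1/(12(K+1)^2)$. The minimax estimator has standard deviation at least
$2^{K+1}/(12(K+1)^2)$ at $p=1/2$. For $K=32$, this exceeds $6\cdot10^5$.

\item \textbf{An Exponential Saving from Random Group Sizes
(Theorem~\ref{th:seq}).} Among all procedures, adaptive or not, that use at most
$K$ samples on average, the least second moment at bias $\e$ has order
$\log^2(1/\e)+1/(K\e)$.
\end{itemize}

\paragraph{Related Work.}
\emph{Polynomial Estimators:} \citet{Paninski03} related the bias of entropy
estimators to polynomial approximation and observed that minimizing the bias alone
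inflates the variance. The minimax entropy estimators of \citet{JVHW15} and
\citet{WuYang16} estimate $p\log p$ with bias of order $1/(K\log K)$ at a
polynomial cost in variance. \citet{Vinayak19} found the degree scale
$\min(K,\sqrt{K\log N})$ for learning a population of $N$ binomial parameters. The
square of this scale appears in recent work on pass@$N$ estimation
\citep{PassN26}, and \citet{HanShiragur21} give related approximations with
controlled coefficients. These works anticipate the order of the term
$1/(K\log V)$. To our knowledge, they determine neither its constant nor the exact
transitions to the other two regimes. For example, \citet{Vinayak19} bound the
Bernstein coefficients of the Chebyshev polynomial of degree $m$ by
$(K+1)e^{m^2/K}$. We show that the exponent governing the standard deviation in
our problem is $KI(m/K)$, with $I$ as in \eqref{eq:I}; this is asymptotic to
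$m^2/(2K)$ when $m=o(K)$. \citet{CaiLow11} obtained a sharp constant of Bernstein
type for a Gaussian problem with bounded means.

\emph{Approximation Theory and Complex Analysis:} Limits of rescaled polynomial
approximation errors go back to \citet{Bernstein38} and, for logarithmic
singularities, to \citet{Ibragimov46}. See \citet{Ganzburg08} for their relation
to entire functions. The existence of our limit at $V=\infty$ is a variant of these
theorems, and our construction adapts the periodization behind Levitan polynomials
\citep{Achieser56}. Maximum principles have been used for bias--variance problems
in other models by \citet{PSW17}, \citet{PW19} and \citet{Lu26}. Our main technical
contribution is a matching pair of bounds showing that a binomial second-moment
constraint acts as a constraint on exponential type, with no loss in the constant.

\emph{Random Sample Sizes:} The series $\log p=-\sum_{j\ge1}(1-p)^j/j$ underlies
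inverse binomial sampling \citep{DeGroot59,vOAM20} and MaxRL \citep{Tajwar26}.
Random truncation is a standard debiasing device \citep{RheeGlynn15}, and
\citet{Chayti26} apply it to a series of this kind. Our estimator in
Section~\ref{sec:seq} uses these ideas. We add a truncation law whose worst-case
second moment is optimal up to constants, and the matching lower bound.

\paragraph{Organization.}
Section~\ref{sec:prelim} states the estimation problem, and
Section~\ref{sec:scales} defines $n$ and $\mu$. Section~\ref{sec:upper} constructs
the estimators. Section~\ref{sec:frontier} proves the lower bound and the main
theorem. Section~\ref{sec:seq} treats random group sizes, and
Section~\ref{sec:guidance} discusses the choice of an estimator.

\section{Preliminaries: Reward Estimation in the KL Game}
\label{sec:prelim}

Fix an answer of probability $p$, and let $X\sim\mathrm{Binomial}(K,p)$ be its
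count. The ideal reward is $\beta\log p$. We take $\beta=1$; for general $\beta$,
biases are multiplied by $\beta$ and second moments by $\beta^2$. An estimator is a
table $\bc=(c_0,\dots,c_K)\in\R^{K+1}$, and its output is $c_X$. With
$B_{k,K}(p)=\binom Kkp^k(1-p)^{K-k}$, its mean and second moment are
\[
P_\bc(p)=\sum_{k=0}^Kc_kB_{k,K}(p),\qquad
S(\bc,p)=\sum_{k=0}^Kc_k^2B_{k,K}(p).
\]
Every real polynomial of degree at most $K$ is the mean of exactly one table. As in
\citet{MSZ26}, the worst-case gradient bias is
\[
\Bias(\bc)=\sup_{0<p\le1}\,p\,|P_\bc(p)-\log p|.
\]
For $V\in[0,\infty]$ and $\e>0$, define
\[
\cE(K,V)=\min\Bigl\{\Bias(\bc):\max_{p\in[0,1]}S(\bc,p)\le V\Bigr\},
\qquad
\cV(K,\e)=\inf\{V:\cE(K,V)\le\e\}.
\]
The minimum exists because $\Bias$ is continuous and coercive. The quantity
$\cV(K,\e)$ is the value of the AQP with its constraints imposed on all of $[0,1]$
instead of a grid. Restricting to tables loses nothing. When there are two possible
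answers, $X$ is sufficient, and conditioning any estimator on $X$ preserves its
mean without increasing its second moment.

We write $x_+=\max(x,0)$, and $\asymp$ denotes equality up to absolute constant
factors. We use two classical inequalities of Bernstein. If $f$ is a trigonometric
polynomial of degree at most $d$ and $\|f\|=\sup_\R|f|$, then
\begin{equation}
\label{eq:bernstein}
\|f'\|\le d\|f\|,\qquad |f(\zeta)|\le\|f\|e^{d|\im\zeta|}\quad(\zeta\in\mathbb C).
\end{equation}
We also use the identities
\begin{equation}
\label{eq:sin}
|\sin(x+iy)|^2=\sin^2x+\sinh^2y,\qquad
|\sin(x+iy)|^2+|\cos(x+iy)|^2=\cosh2y,
\end{equation}
and the Fourier series
\begin{equation}
\label{eq:logsin}
\log\sin^2\theta=-\log4-\sum_{k\ne0}\frac{e^{2ik\theta}}{|k|}.
\end{equation}

\section{The Two Effects of a Second-Moment Budget}
\label{sec:scales}

A budget $V$ limits the variance, and with it the speed at which $P_\bc$ can
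oscillate. It also forces $P_\bc\ge-\sqrt V$, which limits how far $P_\bc$ can
follow the logarithm near $0$. We introduce one quantity for each effect.

\subsection{The Effective Degree}

For $V>1$, set
\begin{equation}
\label{eq:W}
M=\sqrt V,\qquad W=M\bigl(1+(M-\log K)_+\bigr).
\end{equation}
Informally, $W$ is what remains for the variance after paying for the squared mean,
which is about $\log^2K$ when $p$ is near $1/K$. We always have
$\sqrt V\le W\le2V$, and $W\asymp V$ when $V\ge2\log^2K$. For $a\in[0,1]$, let
\begin{equation}
\label{eq:I}
I(a)=\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a)
=\sup_{t\ge0}\,\{at-\log\cosh t\}.
\end{equation}
This function increases from $0$ to $\log2$. The \emph{effective degree} is the
real number
\begin{equation}
\label{eq:n}
n=n(K,V)=
\begin{cases}
K\,I^{-1}\!\left(\dfrac{\log W}{2K}\right)&\text{if }W<4^K,\\[6pt]
K&\text{if }W\ge4^K\text{, including }V=\infty.
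\end{cases}
\end{equation}
By \eqref{eq:I},
\begin{equation}
\label{eq:legendre}
e^{nt}\le\sqrt W\cosh^Kt\qquad(t\ge0),
\end{equation}
with equality at $t=\artanh(n/K)$ when $W<4^K$. The expansion
$I(a)=\sum_{j\ge1}a^{2j}/(2j(2j-1))$ gives $a^2/2\le I(a)\le a^2\log2$. Hence
\begin{equation}
\label{eq:nsize}
K\min\Bigl(K,\frac{\log W}{\log4}\Bigr)\le n^2\le K\min(K,\log W).
\end{equation}
It also gives $n^2\sim K\log W$ when $\log W=o(K)$.

\subsection{The Limiting Approximation Problem}

Let $\cG_\tau$ be the set of even entire functions $g$ that are real on $\R$ and
satisfy $|g(w)|\le C(1+|w|)^Ne^{\tau|\im w|}$ for some $C$ and $N$. By the
Paley--Wiener--Schwartz theorem \citep[Theorem~7.3.1]{Hormander90}, this growth
condition characterizes the Fourier transforms of distributions supported in
$[-\tau,\tau]$. For $s\in\R$, define
\[
A(g)=\sup_{x\in\R\setminus\{0\}}x^2\,|g(x)-\log x^2|,
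\qquad
\mu(s)=\inf\{A(g):g\in\cG_2,\ g\ge-s\text{ on }\R\}.
\]
Set $\mu_\infty=\mu(\infty)=\inf_{g\in\cG_2}A(g)$.

\begin{lemma}[Shape of the Limit Function]
\label{lem:mu}
The function $\mu$ is finite, positive, continuous and nonincreasing on $\R$.
Moreover, $\mu(s)\to\mu_\infty$ as $s\to\infty$, and $\mu(s)\sim e^{-s-1}$ as
$s\to-\infty$.
\end{lemma}

\begin{proof}
Monotonicity is clear. A function $g\in\cG_2$ with $A(g)<\infty$ is bounded below
on $\R$, which gives the limit at $+\infty$. Replacing $g(x)$ by
$g(e^{-s/2}x)+s$ shows that
\begin{equation}
\label{eq:scaling}
e^s\mu(s)=\inf\{A(g):g\in\cG_\tau,\ g\ge0\},\qquad\tau=2e^{-s/2}.
\end{equation}
Thus $e^s\mu(s)$ is nondecreasing. Testing at $x^2=1/e$ shows that it is at least
$1/e$.

For an upper bound, let $g_0(x)=(\log x^2)_+$, so that $A(g_0)=1/e$. We have
\[
x^2\,|g_0(x+u)+g_0(x-u)-2g_0(x)|\le16(|u|+|u|^3).
\]
If $|x|\le2\max(1,|u|)$, this holds because $g_0$ is $2$-Lipschitz. Otherwise, it
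holds because $|g_0''|\le8/x^2$ between $x-u$ and $x+u$. Let $\kappa$ be an even
nonnegative Schwartz function of integral $1$ whose Fourier transform is supported
in $[-1,1]$, and put $\kappa_\tau(u)=\tau\kappa(\tau u)$. Then $g_0*\kappa_\tau$ is
a nonnegative member of $\cG_\tau$, and
\[
A(g_0*\kappa_\tau)\le\frac1e+8\int(|u|+|u|^3)\kappa_\tau(u)\,du
=\frac1e+O(\tau^{-1}+\tau^{-3}).
\]
With \eqref{eq:scaling}, this proves finiteness and the asymptotics at $-\infty$.
Continuity follows because $\mu(s)$ is nonincreasing and $e^s\mu(s)$ is
nondecreasing.
\end{proof}

\section{Optimal Estimators via Periodization}
\label{sec:upper}

We first turn each function of $\cG_2$ into a polynomial, with no loss in the
weighted error. We then bound the variance of the corresponding table.

\subsection{From Entire Functions to Polynomials}

\begin{lemma}[Lossless Periodization]
\label{lem:period}
Let $g\in\cG_2$ with $A(g)<\infty$. There are a constant $L=L(g)$ and, for each
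integer $m\ge1$, a real polynomial $P_m$ of degree at most $m-1$ such that:
\begin{enumerate}
\item $p\,|P_m(p)-\log p|\le A(g)/m^2$ for all $p\in(0,1]$;
\item $\bigl|\frac d{d\theta}P_m(\sin^2\theta)\bigr|\le Lm$ for all $\theta\in\R$;
\item if $g\ge-\sigma$ on $\R$, then
$\max_{[0,1]}|P_m|\le\sigma+2\log m+o(1)$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=A(g)$ and $r(x)=g(x)-\log x^2$. The function $r$ is integrable, so
$\widehat r(\xi)=\int r(x)e^{-i\xi x}dx$ is continuous. Away from $0$, the
distributional Fourier transform of $\log x^2$ is $-2\pi/|\xi|$. That of $g$
vanishes outside $[-2,2]$. Hence $\widehat r(\xi)=2\pi/|\xi|$ for $|\xi|\ge2$. For
$\theta\notin\pi\mathbb Z$, define
\begin{equation}
\label{eq:period}
f(\theta)=\log\sin^2\theta+\sum_{j\in\mathbb Z}r\bigl(m(\theta+j\pi)\bigr).
\end{equation}
The coefficient of $e^{2ik\theta}$ in the sum is $\widehat r(2k/m)/(\pi m)$, which
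equals $1/|k|$ for $|k|\ge m$. By \eqref{eq:logsin}, all these frequencies cancel
in $f$. Since $f$ is real, even and continuous off $\pi\mathbb Z$, we have
$f(\theta)=P_m(\sin^2\theta)$ for a real polynomial $P_m$ of degree at most $m-1$.

\textbf{Part 1.} Use $|r(x)|\le A/x^2$ and
$\sum_j(\theta+j\pi)^{-2}=1/\sin^2\theta$ in \eqref{eq:period}.

\textbf{Part 2.} For $|\theta|\le\pi/2$, we have
$\sum_{j\ne0}(\theta+j\pi)^{-2}\le1$. Isolating the term $j=0$ gives
\begin{equation}
\label{eq:local}
\Bigl|f(\theta)+2\log m-g(m\theta)-2\log\frac{\sin\theta}\theta\Bigr|
\le\frac A{m^2}.
\end{equation}
Let $\ell(\theta)=\log(\sin^2\theta+m^{-2})$, which is $m$-Lipschitz. Then
$\|f-\ell\|\le D$ for a constant $D=D(g)$. When $\sin^2\theta\ge m^{-2}$, this
follows from Part~1. Otherwise we may assume $|m\theta|\le\pi/2$, and it follows
from \eqref{eq:local}. Taylor's formula with step $h=1/(2m)$ and
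\eqref{eq:bernstein} now give
\[
\|f'\|\le\frac{\|f(\cdot+h)-f\|}h+\frac h2\|f''\|
\le2m\Bigl(2D+\frac12\Bigr)+\frac12\|f'\|.
\]
So we can take $L=8D+2$.

\textbf{Part 3.} From above, $f\le D+\log2$. For $p\ge1/m$, Part~1 gives
$P_m(p)\ge-\log m-A/m$. For $p<1/m$, the angle $\theta=\arcsin\sqrt p$ tends to $0$
uniformly, and \eqref{eq:local} gives $P_m(p)\ge-\sigma-2\log m-o(1)$.
\end{proof}

\begin{corollary}[A Closed-Form Estimator and Bounds on the Constant]
\label{cor:explicit}
For each $m\ge1$, the polynomial $Q_m$ defined by
\begin{equation}
\label{eq:Q}
Q_m(\sin^2\theta)=\frac1m-\log4
-2\sum_{k=1}^{m-1}\Bigl(\frac1k-\frac1m\Bigr)\cos2k\theta
\end{equation}
satisfies $p\,|Q_m(p)-\log p|\le1/(2m^2)$ on $(0,1]$. Moreover,
$\cE(K,\infty)\le\mu_\infty/(K+1)^2$ for every $K$, and $0.307<\mu_\infty\le1/2$.
\end{corollary}

\begin{proof}
Let $r(x)=\int_{|x|}^\infty u^{-2}\sin2u\,du$ and $g_1(x)=\log x^2+r(x)$. Then
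$g_1'(x)=(2x-\sin2x)/x^2$, so $g_1$ extends to a member of $\cG_2$. For $x>0$,
rotating the contour gives
\[
|r(x)|\le\Bigl|\int_0^\infty\frac{e^{-2v}}{(x+iv)^2}\,dv\Bigr|\le\frac1{2x^2}.
\]
Thus $\mu_\infty\le A(g_1)\le1/2$. For $0<\xi\le2$, integration by parts gives
$\widehat r(\xi)=\frac2\xi\int_0^\infty x^{-2}\sin(\xi x)\sin(2x)\,dx=\pi$.
Therefore \eqref{eq:period} for $g_1$ is exactly \eqref{eq:Q}, and
Lemma~\ref{lem:period} gives the first claim.

Taking $m=K+1$ in Lemma~\ref{lem:period} and optimizing over $g$ gives the bound on
$\cE(K,\infty)$. In particular, $\mu_\infty\ge4\cE(1,\infty)$. An affine function
$P$ satisfies $P(0.6)=\frac49P(0.1)+\frac59P(1)$. If its bias is $\e$, then
\[
0.5125<\log0.6-\tfrac49\log0.1
\le\e\bigl(\tfrac53+\tfrac{40}9+\tfrac59\bigr)=\tfrac{20}3\,\e.
\]
Hence $\mu_\infty>0.307$.
\end{proof}

For $m\le K+1$, the table of $Q_m$ is obtained by expanding $\cos2k\theta$ in powers
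of $p=\sin^2\theta$ and replacing $p^j$ by its U-statistic:
\begin{equation}
\label{eq:table}
c_X=\frac1m-\log4-2\sum_{k=1}^{m-1}\Bigl(1-\frac km\Bigr)
\sum_{j=0}^k\frac{(-4)^j}{k+j}\binom{k+j}{2j}\frac{\binom Xj}{\binom Kj}.
\end{equation}

\subsection{The Variance of a Low-Degree Table}

The budget may be only polylogarithmic in $K$, so our variance bound must not lose
even a factor $\log K$. We start from an exact formula. It combines Hoeffding's
decomposition with a beta integral and Parseval's identity; \citet{Vinayak19} use
the latter two tools for their coefficient bound.

\begin{lemma}[Variance Below the Effective Degree]
\label{lem:var}
Let $1<V<\infty$, $0<\lambda<1$, and $1\le m\le\lambda n$. Let $P$ be a real
polynomial of degree at most $m-1$ such that $f(\theta)=P(\sin^2\theta)$ satisfies
$\|f'\|\le Lm$. Then the table $\bc$ with mean $P$ satisfies
\[
\Var_p(c_X)\le\frac{3L^2}{(1-\lambda)^3}\,W^{(1+\lambda)/2}
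\qquad\text{for all }p\in[0,1].
\]
\end{lemma}

\begin{proof}
We may assume $0<p<1$.

\textbf{An exact formula.} Write $P(z)=\sum_jb_j(z-p)^j$ and
$X=\xi_1+\dots+\xi_K$, with independent Bernoulli variables $\xi_i$. Then
\[
c_X=\sum_jb_j\binom Kj^{-1}\sum_{|J|=j}\ \prod_{i\in J}(\xi_i-p).
\]
Indeed, the right side is a function of $X$, and its mean is $P(q)$ under every
success probability $q$. Under $p$, the products are orthogonal, so
\begin{equation}
\label{eq:hoeffding}
\Var_p(c_X)=\sum_{j=1}^Kb_j^2\,\bigl(p(1-p)\bigr)^j\binom Kj^{-1}.
\end{equation}
This identity holds for every table. Let $T\ge0$ be a random variable with
$\Pb(T>t)=(\cosh t)^{-2K-2}$. For $0\le j\le K$,
\[
\E[\sinh^{2j}T]=(K+1)\int_0^\infty\frac{v^j\,dv}{(1+v)^{K+2}}=\binom Kj^{-1}.
\]
Let $\Phi$ be uniform on $[0,2\pi]$ and independent of $T$. Parseval's identity
turns \eqref{eq:hoeffding} into
\[
\Var_p(c_X)=\E\,|P(Z)-P(p)|^2,\qquad Z=p+\sqrt{p(1-p)}\,e^{i\Phi}\sinh T.
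\]

\textbf{Location of $Z$.} Write $p=\sin^2\theta_0$ with $0<\theta_0<\pi/2$, and
$Z=\sin^2\theta$ with $0\le\re\theta\le\pi/2$. By \eqref{eq:sin} and
Cauchy--Schwarz,
\[
\cosh^2(2\im\theta)=(|Z|+|1-Z|)^2\le\frac{|Z|^2}p+\frac{|1-Z|^2}{1-p}
=1+\frac{|Z-p|^2}{p(1-p)}=\cosh^2T.
\]
So $|\im\theta|\le T/2$. Next, $Z-p=\sin(\theta-\theta_0)\sin(\theta+\theta_0)$, and
\[
|\sin(\theta+\theta_0)|\ge\sin(\re\theta+\theta_0)
\ge\min(\sin\theta_0,\cos\theta_0)\ge\sqrt{p(1-p)}.
\]
Hence $|\sin(\theta-\theta_0)|\le\sinh T$. Since $|\re\theta-\theta_0|\le\pi/2$,
\eqref{eq:sin} yields $|\theta-\theta_0|\le\frac\pi2\sinh T\le\frac\pi2Te^T$. By
\eqref{eq:bernstein}, $|f'|\le Lm\,e^{(m-1)T}$ on the segment from $\theta_0$ to
$\theta$. Therefore
\[
|P(Z)-P(p)|\le\tfrac\pi2\,L\,mT\,e^{mT}.
\]

\textbf{Averaging over $T$.} Let $U=\log W+(2K+2)\log\cosh T$. Then $U-\log W$ is a
standard exponential variable, and \eqref{eq:legendre} gives $2mT\le\lambda U$.
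Using $U^2\le16e^{-2}(1-\lambda)^{-2}e^{(1-\lambda)U/2}$, we obtain
\[
\Var_p(c_X)\le\frac{\pi^2L^2}{16}\,\E[U^2e^{\lambda U}]
\le\frac{\pi^2L^2}{e^2(1-\lambda)^2}\,\E[e^{(1+\lambda)U/2}]
=\frac{2\pi^2L^2}{e^2(1-\lambda)^3}\,W^{(1+\lambda)/2}.
\]
Finally, $2\pi^2/e^2<3$.
\end{proof}

\subsection{Meeting the Budget}

From now on, we write
\[
s=s(K,V)=M-2\log n.
\]

\begin{proposition}[Achievability]
\label{prop:upper}
For each fixed $\sigma\in\R$, as $\min(K,V)\to\infty$,
\[
n^2\,\cE(K,V)\le(1+o(1))\,\mu(\sigma)\,e^{(\sigma-s)_+}.
\]
\end{proposition}

\begin{proof}
Corollary~\ref{cor:explicit} covers $V=\infty$, so let $V$ be finite. Fix
$\lambda\in(0,1)$ and $g\in\cG_2$ with $g\ge-\sigma$ and $A(g)<\infty$. Set
\[
m=\bigl\lfloor\lambda\min(n,e^{(M-\sigma)/2})\bigr\rfloor
=\bigl\lfloor\lambda n\,e^{-(\sigma-s)_+/2}\bigr\rfloor,
\]
which tends to infinity. Let $\bc$ be the table of the polynomial $P_m$ from
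Lemma~\ref{lem:period}. By Part~3 of that lemma,
\[
\max_{[0,1]}|P_m|\le M-(s-\sigma)_+-2\log(1/\lambda)+o(1).
\]
So there is $\delta=\delta(\lambda,\sigma)>0$ such that eventually
$\max_{[0,1]}|P_m|\le M-\delta(1+s_+)$. By \eqref{eq:nsize},
$M-\log K\le s+\log\log W$, and hence $W\le M(1+s_+)(1+\log\log W)$ once $W\ge e$.
It follows that, for all $p$,
\[
V-P_m(p)^2\ge M\bigl(M-|P_m(p)|\bigr)\ge\frac{\delta W}{1+\log\log W}.
\]
Since $W\to\infty$, the right side eventually exceeds the variance bound of
Lemma~\ref{lem:var}. Then $\bc$ meets the budget, and $\cE(K,V)\le A(g)/m^2$. Now
let $\lambda\uparrow1$ and $A(g)\downarrow\mu(\sigma)$.
\end{proof}

\section{The Sharp Bias--Variance Pareto Frontier}
\label{sec:frontier}

A table that meets the budget may have a mean of full degree $K$. We show that,
after rescaling near $p=0$, this mean nevertheless grows in the complex plane no
faster than a polynomial of degree $n$.

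\subsection{Fundamental Limits via the Maximum Principle}

\begin{proposition}[Converse]
\label{prop:lower}
Along any sequence with $\min(K,V)\to\infty$ and $s\to s_*\in(-\infty,\infty]$, we
have $\liminf n^2\cE(K,V)\ge\mu(s_*)$.
\end{proposition}

\begin{proof}
Let $\bc$ be an optimal table, $P=P_\bc$, and $\e=\cE(K,V)$. We may pass to a
subsequence on which $n^2\e$ tends to its lower limit $\alpha$, and assume that
$\alpha<\infty$. Below, $C$ denotes constants that are uniform along the sequence,
and we discard finitely many terms when needed. Define
\[
u(w)=n^2\sin^2(w/n),\qquad G(w)=P\bigl(\sin^2(w/n)\bigr)+2\log n,\qquad
F(w)=\frac{u(w)G(w)\,e^{i(2+2/n)w}}{(w+i)^3}.
\]
We will show that $|F|\le C$ on a strip $0\le\im w\le Y$, where $Y\to\infty$.

\textbf{Step 1 (The real axis).} The bias constraint says that
\begin{equation}
\label{eq:real}
|u(x)G(x)-u(x)\log u(x)|\le n^2\e\qquad(x\in\R).
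\end{equation}
Since $0\le u(x)\le x^2$, we get $|F|\le C$ on $\R$.

If $W\ge4^K$, then $n=K$, and $uG$ is a finite sum of exponentials with frequencies
in $[-2-2/n,\,2+2/n]$. So $F$ tends to $0$ at infinity in the upper half-plane. The
maximum principle gives $|F|\le C$ there, and we take $Y=\infty$.

\textbf{Step 2 (The upper edge).} Suppose that $W<4^K$. Let $t=\artanh(n/K)$ and
$Y=nt/2$. By \eqref{eq:nsize} and the equality case of \eqref{eq:legendre},
\[
Y\ge\frac{n^2}{2K}\to\infty,\qquad\sqrt W\cosh^Kt=e^{2Y}.
\]
Fix $w=x+iY$, and put $z=\sin^2(w/n)$ and $q=|z|/\cosh t$. By \eqref{eq:sin},
$|1-z|=(1-q)\cosh t$, so $|B_{k,K}(z)|=B_{k,K}(q)\cosh^Kt$. Since
$G(w)=\sum_k(c_k+2\log n)B_{k,K}(z)$, the budget at the point $q$ gives
\begin{equation}
\label{eq:edge}
|G(w)|\le\cosh^Kt\cdot\E_q|c_X+2\log n|
\le\cosh^Kt\,\Bigl(\sqrt{V-P(q)^2}+|P(q)+2\log n|\Bigr).
\end{equation}
We have $|z|=\sin^2(x/n)+\sinh^2(t/2)$ and
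$\cosh^2(t/2)\le\cosh t\le2\cosh^2(t/2)$. Therefore
\[
\tfrac12n^2\tanh^2(Y/n)\le n^2q\le x^2+Y^2=|w|^2.
\]
The left side tends to infinity because $n$ and $Y$ do. So $1\le n^2q\le|w|^2$, and
the bias constraint at $q$ yields
\[
|P(q)+2\log n|\le\log(n^2q)+\e/q\le C|w|.
\]
By \eqref{eq:nsize}, $n^2\ge K$, so $s\le M-\log K$. Since $|P(q)|\le M$,
\[
V-P(q)^2\le2M\bigl(M+P(q)\bigr)=2M\bigl(s+P(q)+2\log n\bigr)\le CW|w|.
\]
Substituting into \eqref{eq:edge} gives
$|G(w)|\le C|w|\sqrt W\cosh^Kt=C|w|e^{2Y}$. Also,
$|u(w)|=n^2q\cosh t\le|w|^2e^{2Y/n}$. Thus $|F|\le C$ on the line $\im w=Y$. The
function $uG$ is periodic, so $F\to0$ as $|\re w|\to\infty$ in the strip. By the
maximum principle, $|F|\le C$ on the whole strip.

\textbf{Step 3 (The limit).} Since $uG$ is even, in both cases
\[
|u(w)G(w)|\le C(1+|w|)^3e^{(2+2/n)|\im w|}\qquad(|\im w|\le Y).
\]
We have $u(w)\to w^2$ locally uniformly. So the functions $G$ are uniformly bounded
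on each fixed circle around $0$, and hence inside it. By Montel's theorem, a
subsequence converges locally uniformly to an even entire function $g$ that is real
on $\R$. It satisfies $|w^2g(w)|\le C(1+|w|)^3e^{2|\im w|}$, so $g\in\cG_2$.
Inequality \eqref{eq:real} gives $A(g)\le\alpha$. Finally, $P\ge-M$ on $[0,1]$ means
that $G\ge-s$ on $\R$, so $g\ge-s_*$. Hence $\alpha\ge\mu(s_*)$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Sharp Frontier of KL Reward Estimation]
\label{th:main}
Let $n=n(K,V)$ be given by \eqref{eq:W} and \eqref{eq:n}. As
$\min(K,V)\to\infty$, with $V=\infty$ allowed,
\begin{equation}
\label{eq:main}
\cE(K,V)=(1+o(1))\,\frac{\mu(\sqrt V-2\log n)}{n^2}.
\end{equation}
Moreover, for all $K\ge1$ and $V\in[0,\infty]$,
\begin{equation}
\label{eq:order}
\cE(K,V)\asymp e^{-\sqrt V}+\frac1{K\log(2+V)}+\frac1{K^2}.
\end{equation}
\end{theorem}

\begin{proof}
Every feasible table has $P_\bc\ge-M$. For finite $V$, testing at $p=e^{-M-1}$ gives
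\begin{equation}
\label{eq:floor}
\cE(K,V)\ge e^{-\sqrt V-1}.
\end{equation}
It suffices to prove \eqref{eq:main} along sequences with
$s\to s_*\in[-\infty,\infty]$. We use Lemma~\ref{lem:mu} in each case.
\begin{itemize}
\item If $s_*$ is finite, combine Proposition~\ref{prop:lower} with
Proposition~\ref{prop:upper} at $\sigma=s_*$.
\item If $s_*=\infty$, the two propositions place all limit points of $n^2\cE$ in
$[\mu_\infty,\mu(\sigma)]$, for every $\sigma$. Let $\sigma\to\infty$, and recall
that $\mu_\infty>0$.
\item If $s_*=-\infty$, then \eqref{eq:floor} and Proposition~\ref{prop:upper}
place all limit points of $e^sn^2\cE=e^M\cE$ in $[1/e,\,e^\sigma\mu(\sigma)]$. Let
$\sigma\to-\infty$. This gives $n^2\cE\sim e^{-s-1}\sim\mu(s)$.
\end{itemize}

Lemma~\ref{lem:mu} and $\mu_\infty>0$ also give $\mu(s)\asymp1+e^{-s}$. So there is
an absolute constant $C_0$ such that $\cE\asymp n^{-2}+e^{-M}$ when
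$\min(K,V)\ge C_0$. In this range, \eqref{eq:order} follows from \eqref{eq:nsize}
and $\sqrt V\le W\le2V$. When $\min(K,V)<C_0$, both sides of \eqref{eq:order} lie
between positive absolute constants. Indeed, the zero table has bias $1/e$. For
$V<C_0$, use \eqref{eq:floor}. For each of the finitely many $K<C_0$, we have
$\cE(K,V)\ge\cE(K,\infty)>0$, because $\log p$ is not a polynomial.
\end{proof}

\begin{corollary}[Regimes of the Frontier and the Value of the AQP]
\label{cor:regimes}
Let $\min(K,V)\to\infty$.
\begin{enumerate}
\item If $V\le\log^2K$, then $\cE(K,V)\sim e^{-\sqrt V-1}$.
\item If $V\ge2\log^2K$ and $\log V=o(K)$, then
$\cE(K,V)\sim\mu_\infty/(K\log V)$.
\item If $K^{-1}\log V\to2I(a)$ with $0<a\le1$, then
$\cE(K,V)\sim\mu_\infty/(aK)^2$. If $V\ge4^K$, then $\cE(K,V)\sim\mu_\infty/K^2$.
\end{enumerate}
Consequently, for fixed $0<\gamma<1$ and $b>\mu_\infty$,
\begin{equation}
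\label{eq:aqp}
\log\cV(K,K^{-1-\gamma})\sim\mu_\infty K^\gamma,\qquad
\log\cV(K,b/K^2)\sim2K\,I\bigl(\sqrt{\mu_\infty/b}\bigr).
\end{equation}
For $b<\mu_\infty$, bias $b/K^2$ is unattainable for all large $K$.
\end{corollary}

\begin{proof}
If $V\le\log^2K$, then $s\le-\log(n^2/K)\to-\infty$ by \eqref{eq:nsize}. If
$2\log^2K\le V<\infty$, then $\log W=\log V+O(1)$ and
$s\ge(1-2^{-1/2})M-\log\log(2V)\to\infty$. The three statements now follow from
\eqref{eq:main}, Lemma~\ref{lem:mu} and \eqref{eq:n}. The consequences follow
because $\cE$ is nonincreasing in $V$.
\end{proof}

\paragraph{Discussion.}
Each constant-factor reduction of the bias in the middle regime raises the required
second moment to a constant power. In particular, tables with bias $O(1/K^2)$ must
have exponentially large entries. The bound $c_k^*=O(1)$ stated for the AQP in
Theorem~11 of \citet{MSZ26} therefore holds only with a constant that depends on
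$K$.

One might prefer to weight the second moment by $p$, as is done for the bias. This
leaves \eqref{eq:aqp} unchanged. Indeed,
$\int_0^1pB_{k,K}(p)\,dp\ge1/((K+1)(K+2))$, so
\[
\max_ppS(\bc,p)\le\max_pS(\bc,p)\le\max_kc_k^2\le(K+1)(K+2)\max_ppS(\bc,p).
\]

\subsection{The Minimax Estimator at Finite Group Sizes}

For the minimax estimator of \citet{MSZ26}, the exponential cost is already visible
at common group sizes.

\begin{theorem}[Non-Asymptotic Bias and Variance]
\label{th:finite}
For every $K\ge1$,
\[
\frac1{12(K+1)^2}\le\cE(K,\infty)\le\frac{\mu_\infty}{(K+1)^2}.
\]
Every table attaining $\cE(K,\infty)$ satisfies
$\Var_{1/2}(c_X)\ge4^{K+1}\,\cE(K,\infty)^2$.
\end{theorem}

\begin{proof}
The upper bound is in Corollary~\ref{cor:explicit}. Let $P$ be the mean of an
optimal table, $\e=\cE(K,\infty)$, and $\rho(p)=p(\log p-P(p))$.

\textbf{Bias.} Put $m=K+1$. By \eqref{eq:logsin}, for $k>m$ the coefficient of
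$e^{2ik\theta}$ in $\rho(\sin^2\theta)$ is
$\rho_k=\frac14\bigl(\frac1{k-1}-\frac2k+\frac1{k+1}\bigr)$. The Fej\'er kernel has
$L^1$ norm $1$, and so does its modulation to the index $2m$. Integrating against it
and summing by parts, we obtain
\[
\e\ge\sum_{m<k<3m}\Bigl(1-\frac{|k-2m|}m\Bigr)\rho_k
=\frac1{4m}\Bigl(\frac1m-\frac2{2m}+\frac1{3m}\Bigr)=\frac1{12m^2}.
\]

\textbf{Variance.} The function $\rho$ takes the values $\pm\e$ alternately at some
points $0<p_0<\dots<p_{K+1}\le1$. Otherwise, some polynomial $Q$ of degree at most
$K$ would have the sign of $\rho$ on the compact set $\{|\rho|=\e\}$. This set does
not contain $0$, so adding a small positive multiple of $Q$ to $P$ would reduce the
bias.

Thus $P$ interpolates the logarithm at points $x_j\in(p_j,p_{j+1})$, $0\le j\le K$.
Let $\omega(p)=\prod_j(p-x_j)$, and let $b_K$ be the coefficient of $p^K$ in $P$.
Taking divided differences in
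$\log x=\int_0^\infty\bigl(\frac1{1+v}-\frac1{x+v}\bigr)dv$ gives
\[
|b_K|=\int_0^\infty\frac{dv}{\prod_j(x_j+v)},\qquad
|\rho(p)|=|\omega(p)|\int_0^\infty\frac p{p+v}\,\frac{dv}{\prod_j(x_j+v)}
\le|b_K|\,|\omega(p)|.
\]
So the monic polynomial $\omega$ alternates in sign at the points $p_j$, with
$|\omega(p_j)|\ge\e/|b_K|$. The monic Chebyshev polynomial of degree $K+1$ on
$[0,1]$ has norm $2\cdot4^{-K-1}$. If this were less than $\e/|b_K|$, its difference
from $\omega$ would have degree at most $K$ and $K+1$ sign changes, which is
impossible. Hence $|b_K|\ge2\cdot4^K\e$. The last term of \eqref{eq:hoeffding} at
$p=1/2$ is $b_K^24^{-K}\ge4^{K+1}\e^2$.
\end{proof}

For $K=16$, $32$ and $64$, the resulting lower bounds on the standard deviation
exceed $37$, $6\cdot10^5$ and $7\cdot10^{14}$. The quantity being estimated is
$\log(1/2)$.

\section{Removing the Exponential Cost via Random Group Sizes}
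\label{sec:seq}

Over many prompts, the sampling cost is governed by the average group size. We
therefore consider \emph{sequential estimators}. Such an estimator has a random
seed, observes independent $\mathrm{Bernoulli}(p)$ variables $\xi_1,\xi_2,\dots$ up
to a stopping time $N\ge0$, and returns a function $\widehat R$ of the seed and the
observations. Let $\cV_{\mathrm{seq}}(K,\e)$ be the infimum of
$\sup_p\E_p[\widehat R^2]$ subject to
\[
\E_p[N]\le K\quad\text{and}\quad p\,|\E_p[\widehat R]-\log p|\le\e
\qquad\text{for all }p\in(0,1].
\]

\begin{theorem}[Frontier Under an Expected Sample Budget]
\label{th:seq}
For all $K\ge1$ and $0<\e\le e^{-6}$,
\[
\Bigl(\log\frac1\e-5\Bigr)^2+\frac1{164K\e}
\le\cV_{\mathrm{seq}}(K,\e)
\le\Bigl(\log\frac1\e+1\Bigr)^2+\frac{16}{K\e}.
\]
The upper bound is achieved with $N\le1/\e$ drawn before any sample is seen.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Let $J=\lfloor1/\e\rfloor$. Draw $N\in\{0,\dots,J\}$ with
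$\Pb(N\ge j)=q_j$ for $1\le j\le J$, and return $\widehat R$, where
\begin{equation}
\label{eq:roulette}
q_j=\min\Bigl(1,\frac K{2\sqrt{Jj}}\Bigr),\qquad
\widehat R=-\sum_{j=1}^N\frac{\mathbf 1[\xi_1=\dots=\xi_j=0]}{j\,q_j}.
\end{equation}
Since $\sum_{j\le J}j^{-1/2}\le2\sqrt J$, we have $\E[N]=\sum_jq_j\le K$. The mean
of $\widehat R$ is $-\sum_{j\le J}(1-p)^j/j$, so the weighted bias is
$p\sum_{j>J}(1-p)^j/j\le1/(J+1)\le\e$. Bound the indicators by $1$ and use
$1/q_j\le1+2\sqrt{Jj}/K$. This gives
\[
\E_p[\widehat R^2]\le\sum_{i,j\le J}\frac1{ij\,q_{\min(i,j)}}
\le(1+\log J)^2+\frac{4\sqrt J}K\sum_{j\le J}\frac1j\sum_{i\le j}\frac1{\sqrt i}
\le(1+\log J)^2+\frac{16J}K.
\]

\textbf{Lower bound.} We use a two-point change-of-expectation argument, as in
\citet{DSH23}. Take any feasible estimator with bounded second moment. Let $p_0=\e$
and $p_1=e^3\e<1/2$. Under $p_i$, let $\Pb_i$ be the law of the seed and the stopped
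sample, and let $\eta_i$ and $v_i$ be the mean and variance of $\widehat R$. The
bias constraint gives $|\eta_i-\log p_i|\le1$. Hence
$\Delta=\eta_1-\eta_0\ge1$ and $|\eta_i|\ge\log(1/\e)-4$.

The KL divergence of $\mathrm{Bernoulli}(p_0)$ from $\mathrm{Bernoulli}(p_1)$ is at
most $-\log(1-p_1)\le2p_1$. By Wald's identity,
\[
H^2:=\int\bigl(\sqrt{d\Pb_0}-\sqrt{d\Pb_1}\bigr)^2
\le\mathrm{KL}(\Pb_0\,\|\,\Pb_1)\le2p_1K\le41K\e.
\]
Write $\Delta=\int\bigl(\widehat R-\frac{\eta_0+\eta_1}2\bigr)(d\Pb_1-d\Pb_0)$.
Cauchy--Schwarz gives $\Delta^2\le H^2(2v_0+2v_1+\Delta^2)$. Since $\Delta\ge1$, it
follows that $\max(v_0,v_1)\ge\frac1{164K\e}-\frac14$. So at one of the two points,
\[
\E[\widehat R^2]\ge\Bigl(\log\frac1\e-4\Bigr)^2-\frac14+\frac1{164K\e}
\ge\Bigl(\log\frac1\e-5\Bigr)^2+\frac1{164K\e}.\qedhere
\]
\end{proof}

\paragraph{Discussion.}
At bias $1/K^2$, Theorem~\ref{th:seq} gives $\cV_{\mathrm{seq}}=\Theta(K)$. For
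fixed groups, \eqref{eq:aqp} and $2I(a)\ge a^2$ give $\cV\ge e^{0.307K}$ for large
$K$. The saving comes from occasional large groups, and these cannot be avoided. An
estimator that never uses more than $J$ samples has bias at least $\cE(J,V)$.

\section{Choosing an Estimator: Practical Guidance}
\label{sec:guidance}

\paragraph{Fixed Groups: Choose the Degree from the Budget.}
The table \eqref{eq:table} needs no optimization and has bias at most $1/(2m^2)$.
Suppose that $V\ge2\log^2K$, fix $\lambda\in(0,1)$, and take
$m=\lfloor\lambda n\rfloor$. Since $s\to\infty$, the proof of
Proposition~\ref{prop:upper} with $g=g_1$ shows that this table meets the budget for
large $K$. Its bias is asymptotically within a factor
$1/(2\mu_\infty\lambda^2)<1.63/\lambda^2$ of the optimum. For subexponential
budgets, the right degree is about $\sqrt{K\log V}$.

\paragraph{Flexible Groups: Randomize the Size.}
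With fixed groups, a budget polynomial in $K$ cannot bring the bias below order
$1/(K\log K)$. If occasional large groups are acceptable, the estimator
\eqref{eq:roulette} reaches any inverse-polynomial bias with a polynomial second
moment and the same average number of samples.

\paragraph{Counting Within a Group.}
All of these guarantees concern a binomial count. If a trace is scored against its
own group of size $K$, the binomial count is the number of \emph{other} traces with
the same answer. One should then apply the table for $K-1$ samples to that number.

\section{Conclusion}

We determined the bias--variance frontier of logarithmic reward estimation, up to
constants for all $K$ and $V$ and up to a factor $1+o(1)$ as both grow. The
$\Theta(1/K^2)$ limit of \citet{MSZ26} is one end of this frontier. Reaching it
requires an exponential second moment with fixed groups, and a linear one with
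random groups.

Three questions remain. We characterize $\mu_\infty$ both variationally and as
$\sup_K(K+1)^2\cE(K,\infty)$, but we have no closed form for it. Our compactness
argument gives no rate for the $o(1)$ in Theorem~\ref{th:main}. Finally, the sharp
constant of the term $1/(K\e)$ in Theorem~\ref{th:seq} is open.

\end{document}
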